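\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\R}{\mathcal R}
\newcommand{\Rood}{\mathcal R^{o.o.d.}}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\me}{\mathrm e}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{The Price of Coarse Labels in Invariance Learning}
\author{Claude}
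\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictors that rely on spurious correlations break down when the domain changes. Invariance Learning (IL) removes such correlations by comparing several fully annotated domains. To save annotation, Toyota and Fukumizu proposed to annotate one domain with the $K$ target classes and the others with coarse labels given by a label hierarchy. However, invariance for coarse labels is only a necessary condition for invariance for fine labels, and it has not been known how much the replacement loses. We determine the loss up to absolute constants. Consider balanced problems whose model has description length $L$ and on which IL with fine labels succeeds with condition number $\kappa$. The minimax excess out-of-distribution risk, over all hierarchies with $b$ labels and all learners, is of order $\min\{1,\kappa L/(K\log b)\}$. If the hierarchy must follow a given taxonomy except on $r$ classes, the order is $\min\{1,\kappa L/r\}$, however large $K$ is. The upper bounds follow from an inequality that controls fine non-invariance by coarse non-invariance under a random hierarchy, for arbitrary domains and nonlinear feature maps. Additionally, we give a finite-sample guarantee, a guarantee for fixed hierarchies when classes shift independently, and a validation method that estimates the fine risk from coarse labels.
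\end{abstract}

\section{Introduction}

A classifier can be accurate for the wrong reason. It may recognize an animal by the scenery in which the animal is usually photographed, and then fail at a new location \cite{Beery}. Invariance Learning (IL) tries to avoid this by using only features whose relation to the label is the same in several training domains \cite{Peters,Rojas,Arjovsky}.

The comparison needs labels in every domain. This is expensive when there are many classes and only experts can tell them apart. Toyota and Fukumizu \cite{TF22}, whose running example has ten thousand kinds of birds, proposed to collect the target label $Y$ in a single domain and a coarse label $Z=g(Y)$ in the others. They impose invariance on $Z$ and minimize the risk for $Y$.

Their justification is that a feature invariant for $Y$ is also invariant for $Z$. What the method needs is the converse, and the converse is false: a feature that exchanges two birds between domains is invisible to the label ``bird''. Their theory concerns hyperparameter selection among variable selections, and assumes that some hyperparameter already yields the right feature. This leaves open the question on which the framework rests. Can coarse labels replace fine labels in IL, and which hierarchies allow it?

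We answer with matching upper and lower bounds. Let $L$ be the logarithm of the number of feature maps in the model, and let $\kappa$ measure how well conditioned the problem is when all labels are fine. For $K$ equally frequent classes, the smallest excess out-of-distribution (o.o.d.) risk that can be guaranteed with coarse labels is of order
\[
\min\Bigl\{1,\frac{\kappa L}{H}\Bigr\},\qquad
H=\begin{cases}
K\log b&\text{if any hierarchy with $b$ labels may be used,}\\
r&\text{if a given taxonomy may be changed on $r$ classes.}
\end{cases}
\]
Up to a constant, $H$ is the min-entropy of the random hierarchy that attains the bound. Thus many classes help: a single binary question, shared by all examples and domains, is nearly as good as the full label once $K\gg\kappa L$. The question can also be cheap. For excess risk $\eps$, the annotators may use a familiar taxonomy and learn to recognize only about $\kappa L/\eps$ randomly chosen exceptions. With substantially fewer exceptions no learner succeeds, even with infinite data.

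Our contributions are the following.
\begin{itemize}
\item We prove a quantitative converse to the implication from fine to coarse invariance. It makes no assumption on the distributions, the number of domains or the form of the feature maps (Theorem~\ref{thm:converse}).
\item We determine the minimax o.o.d.\ risk of learning with a label hierarchy (Theorem~\ref{thm:minimax}), and give a finite-sample version of the upper bound (Theorem~\ref{thm:sample}).
\item We show that any fixed hierarchy with an uncertain coarse label satisfies a similar converse when the classes shift independently (Theorem~\ref{thm:fixed}).
\item We give a method of hyperparameter selection from coarse labels that applies to arbitrary candidate predictors (Theorem~\ref{thm:cv}).
\end{itemize}

\section{Invariance Learning and the Entropy of a Label Hierarchy}

\paragraph{Notations}
We write $[K]=\{1,\dots,K\}$. The fine and coarse label sets are $\Y=[K]$ and $\Z=[b]$, where $b\ge2$. A \emph{hierarchy} is any map $g:\Y\to\Z$. Probabilities on a label set are vectors in the simplex $\cP_\Y$ or $\cP_\Z$, whose vertices are denoted by $\one_y$ or $\one_z$. Norms are Euclidean for vectors and operator norms for matrices. Logarithms are natural, and $C$ denotes absolute constants.

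\subsection{Review of Invariance Learning}

Each domain $e\in\E$ carries a random variable $(X^e,Y^e)$ on $\X\times\Y$. For a predictor $f:\X\to\cP_\Y$, put
\[
\R^e(f):=\bE\|\one_{Y^e}-f(X^e)\|^2\in[0,2],\qquad
\Rood(f):=\sup_{e\in\E}\R^e(f),\qquad \R^*:=\inf_f\Rood(f).
\]
Fine labels are observed in one domain $e^*$. Coarse labels are observed in a set $\E_{ad}\subset\E$ of $m$ domains, which may contain $e^*$. Let $(E,X,Y)$ be the pooled variable: $E$ is uniform on $\E_{ad}$, and $(X,Y)$ is drawn from domain $E$. Let $\pi_y:=P(Y=y)$, and let $\Pi(j)$ be the total probability of the $j$ most frequent classes, with $\Pi(j)=1$ for $j\ge K$.

We measure the non-invariance of a feature map $\Phi:\X\to\cH$ by
\begin{align*}
\Delta_Y(\Phi)&:=\bE\bigl\|P(Y\mid\Phi(X),E)-P(Y\mid\Phi(X))\bigr\|^2,\\
\Delta_g(\Phi)&:=\bE\bigl\|P(g(Y)\mid\Phi(X),E)-P(g(Y)\mid\Phi(X))\bigr\|^2 .
\end{align*}
Each is the reduction in risk obtained by fitting a separate head to every domain. Each vanishes exactly when the corresponding conditional distribution is the same throughout $\E_{ad}$.

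The model consists of a finite set $\F$ of measurable feature maps and a finite set $\W$ of heads $w:\cH\to\cP_\Y$. For instance, networks whose weights occupy $B$ bits give $\log|\F|\le B\log2$. When discussing risks, we assume that $\Delta_Y(\Phi)=0$ for some $\Phi\in\F$. If all labels were fine, we could solve
\begin{equation}\label{eq:fine}
\R_{inv}:=\min\bigl\{\R^{e^*}(w\circ\Phi):\ w\in\W,\ \Phi\in\F,\ \Delta_Y(\Phi)=0\bigr\}.
\end{equation}
The proposal of \cite{TF22} is to solve
\begin{equation}\label{eq:coarse}
\min\bigl\{\R^{e^*}(w\circ\Phi):\ w\in\W,\ \Phi\in\F,\ \Delta_g(\Phi)=0\bigr\}.
\end{equation}

Even \eqref{eq:fine} fails if the domains are too similar. To isolate the effect of coarsening, let
\[
\omega(\eps):=\max\bigl\{\Rood(w\circ\Phi)-\R^*:\ \Delta_Y(\Phi)\le\eps,\ \R^{e^*}(w\circ\Phi)\le\R_{inv}+\eps\bigr\}
\]
be the worst excess risk of an $\eps$-approximate solution of \eqref{eq:fine}. We call the problem \emph{$\kappa$-regular} if $\omega(\eps)\le\kappa\eps$ for all $\eps\ge0$. Since the model is finite, this holds for some $\kappa$ if and only if every solution of \eqref{eq:fine} is o.o.d.\ optimal.

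\subsection{Invariance estimation by a random hierarchy}

We fix the domains and the model, and then draw \emph{one} hierarchy, which is used for every example in every domain. We assume that, for some $p<1$,
\begin{equation}\label{eq:p}
P\bigl(g(y)=z\mid g(1),\dots,g(y-1)\bigr)\le p\quad\text{for all }y,z,
\end{equation}
and put $h:=\log(1/p)$. Then $g$ has min-entropy at least $Kh$. Two cases are of particular interest.
\begin{itemize}
\item A \emph{uniform hierarchy} has independent uniform labels $g(y)$. Here $Kh=K\log b$.
\item A \emph{taxonomy with $r$ exceptions}, $0<r\le K/2$, starts from any hierarchy $g_0$ and moves each class to another label independently with probability $r/K$. Here $p=1-r/K$ and $Kh\ge r$.
\end{itemize}

\begin{theo}[Coarse invariance controls fine invariance]\label{thm:converse}
Let the domains and the finite set $\F$ be arbitrary. Assume \eqref{eq:p}, take $\delta\in(0,1)$, and put $d:=\log(|\F|/\delta)/h$.
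\begin{itemize}
\item[(i)] With probability at least $1-\delta$, every $\Phi\in\F$ with $\Delta_g(\Phi)=0$ satisfies $\Delta_Y(\Phi)\le\Pi(\lfloor d\rfloor)$.
\item[(ii)] If $g(1),\dots,g(K)$ are independent, then with probability at least $1-\delta$, every $\Phi\in\F$ satisfies
\[
\Delta_Y(\Phi)\le\frac{8}{1-p}\,\Delta_g(\Phi)+9\,\Pi(\lceil d\rceil).
\]
\end{itemize}
\end{theo}

The proof is in Appendix~\ref{app:converse}. The theorem says that a hierarchy can hide no more non-invariance than the mass of about $d$ classes. For balanced classes, the bound in (i) is at most $\log(|\F|/\delta)/(Kh)$. Neither $m$ nor $\W$ appears, and for a uniform binary hierarchy the coefficient of $\Delta_g$ is $16$ for every $K$.

Every feasible point of \eqref{eq:fine} is feasible for \eqref{eq:coarse}. Hence, on the event in (i), every solution of \eqref{eq:coarse} has excess o.o.d.\ risk at most $\omega(\Pi(\lfloor d\rfloor))$. This consequence holds for any loss, including the cross entropy, if $\omega$ is defined with that loss.

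The entropies of several annotators add up. If $g_1,\dots,g_q$ are independent copies of $g$, both parts hold with $\Delta_g$ replaced by $q^{-1}\sum_i\Delta_{g_i}$ and $d$ replaced by $d/q$. Each example still needs only one coarse label.

\subsection{Minimax price of coarse labels}

Could a better hierarchy, or a method other than \eqref{eq:coarse}, do more? Let $\mathfrak P(K,L,\kappa)$ be the class of $\kappa$-regular problems with $\pi_y=1/K$ and $\log|\F|\le L$. A \emph{learner} receives $g$, $\F$, $\W$, the exact distribution of $(X^{e^*},Y^{e^*})$, and the exact distributions of $(X^e,g(Y^e))$ for $e\in\E_{ad}$. It may be randomized and may return any predictor $\hat f$. For a set $\mathcal G$ of distributions of hierarchies, define
\[
\mathfrak M(\mathcal G):=\inf_{\mathrm{law}(g)\in\mathcal G}\ \inf_{\text{learner}}\ \sup_{\mathfrak P(K,L,\kappa)}\ \bE\bigl[\Rood(\hat f)-\R^*\bigr].
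\]
With fine labels on $\E_{ad}$ this value would be zero, by solving \eqref{eq:fine}. It therefore measures only the loss due to coarsening. The following is our main result.

\begin{theo}[Minimax risk]\label{thm:minimax}
Let $\kappa\ge8$, $K\ge8b^2$ and $L\ge16b^2\log b$. Consider either of the following cases.
\begin{itemize}
\item[(A)] $\mathcal G$ contains all distributions of hierarchies with $b$ labels, and $H:=K\log b$.
\item[(B)] For a fixed hierarchy $g_0$ and $1\le r\le K/8$, $\mathcal G$ contains all distributions with $\bE\,|\{y:g(y)\ne g_0(y)\}|\le r$, and $H:=r$.
\end{itemize}
Then
\[
2^{-11}\min\Bigl\{1,\frac{\kappa L}{H}\Bigr\}\ \le\ \mathfrak M(\mathcal G)\ \le\ 2\min\Bigl\{1,\frac{\kappa L}{H}\Bigr\}.
\]
The upper bound is attained by any solution of \eqref{eq:coarse}, with a uniform hierarchy in (A) and a taxonomy with $r$ exceptions in (B).
\end{theo}

The proof is in Appendix~\ref{app:minimax}. The lower bound already holds in the setting analyzed in \cite{TF22}: $\F$ consists of variable selections, and $\E$ consists of all distributions with a fixed joint law of the label and the invariant variables. Thus their problem \eqref{eq:coarse} is minimax rate optimal once the hierarchy is randomized. On the other hand, case (B) with $r=1$ shows that every deterministic hierarchy has a worst-case loss of constant order.

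\subsection{Construction of objective function}

Suppose we have $n^*$ i.i.d.\ examples of $(X^{e^*},Y^{e^*})$, with empirical risk $\hat\R^{e^*}$, and $N$ i.i.d.\ examples $(E_i,X_i,Z_i)$ of $(E,X,g(Y))$. Let $\cU$ be a finite set of coarse heads $u:\cH\times\E_{ad}\to\cP_\Z$, and let $\cU_0\subset\cU$ consist of those that ignore the domain. These sets may be chosen after $g$. As in \cite{Chang}, we compare the two kinds of heads:
\[
\hat\Delta_g(\Phi):=\min_{u\in\cU_0}\hat S(u,\Phi)-\min_{u\in\cU}\hat S(u,\Phi),\qquad
\hat S(u,\Phi):=\frac1N\sum_{i=1}^N\|\one_{Z_i}-u(\Phi(X_i),E_i)\|^2 .
\]
Let $\hat f=\hat w\circ\hat\Phi$ minimize $\hat\R^{e^*}(w\circ\Phi)$ subject to $\hat\Delta_g(\Phi)\le\gamma$.

\begin{theo}[Finite samples]\label{thm:sample}
Let $g$ and $d$ be as in Theorem~\ref{thm:converse}(ii). Assume that, for every $\Phi\in\F$, $P(Z\mid\Phi(X),E)$ and $P(Z\mid\Phi(X))$ are approximated with mean squared error at most $\alpha$ by heads in $\cU$ and $\cU_0$, respectively. Set $\gamma:=\frac32\alpha+22\log(2|\F||\cU|/\delta)/N$. Then, with probability at least $1-3\delta$, the constraint is feasible and
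\[
\Rood(\hat f)-\R^*\le\omega\left(9\,\Pi(\lceil d\rceil)+\frac{32\gamma}{1-p}+\sqrt{\frac{8\log(2|\F||\W|/\delta)}{n^*}}\right).
\]
\end{theo}

See Appendix~\ref{app:sample} for the proof. For a taxonomy with $r$ exceptions, $1/(1-p)=K/r$, so less expertise is paid for with more coarse examples.

\subsection{Invariance estimation by a fixed hierarchy}

A fixed hierarchy fails in the worst case because the shifts of different classes can cancel within a coarse class. If the classes shift independently, the domains supply the randomness instead.

\begin{theo}[Independent shifts]\label{thm:fixed}
Fix any hierarchy $g$ and any finite $\F$, and let $m\ge2$. Assume the following.
\begin{itemize}
\item[(a)] All domains in $\E_{ad}$ have class frequencies $\pi$. For each class $y$, some $m$ fixed distributions on $\X$ are assigned to the domains as $P(X^e\mid Y^e=y)$ by a uniformly random permutation, independently for different $y$.
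\item[(b)] For some $a>0$, $\max_zP(g(Y)=z\mid X)\le1-a$ almost surely.
\end{itemize}
Then, with probability at least $1-\delta$, every $\Phi\in\F$ satisfies
\[
\Delta_Y(\Phi)\le\frac1{a^2}\left(40\,\Delta_g(\Phi)+C\,\frac{\log(4m|\F|/\delta)}{m}\max_y\pi_y\right).
\]
\end{theo}

The proof is in Appendix~\ref{app:fixed}. By conditioning, (a) covers the case where each class draws its distribution afresh in each domain from any class-specific prior. For balanced classes the remainder is of order $\log(4m|\F|/\delta)/(mK)$, so classes and domains play the same role. Condition (b) cannot be dropped: if $g(Y)$ is a function of $\Phi(X)$, then $\Delta_g(\Phi)=0$ whatever the fine labels do.

\section{Hyperparameter selection method}

\subsection{Validation with a held-out hierarchy}

The performance of IL depends strongly on hyperparameters \cite{Gulrajani}. Let $f_\lambda$, $\lambda\in\Lambda$, be finitely many trained predictors, from a model of any size. We want to minimize $\max_{e\in\E_{ad}}\R^e(f_\lambda)$, but this involves unobserved fine labels. The two methods of \cite{TF22} either omit the risk within coarse classes or borrow it from $e^*$. They are proved correct at the population level for variable selection, assuming that every spurious candidate gives the true coarse label a low probability almost surely in some additional domain.

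We instead hold out a hierarchy. After training, draw independent $s_1,\dots,s_K$, equal to $+1$ and $-1$ with probability $\rho/2$ each and to $0$ otherwise. Annotate $N$ fresh examples in each domain with the coarse label $s_Y$. For $\rho=1$ this label is binary. For small $\rho$ the annotator must recognize only about $\rho K$ classes. Put
\[
\hat\R^e(\lambda):=\frac1N\sum_{i=1}^N\Bigl\{1+\|f_\lambda(X_i^e)\|^2-\frac2\rho\,s_{Y_i^e}\,\langle s,f_\lambda(X^e_i)\rangle\Bigr\},
\]
and select a minimizer $\hat\lambda$ of $\max_{e\in\E_{ad}}\hat\R^e(\lambda)$.

\subsection{Theoretical analysis of the validation method}

\begin{theo}[Effectiveness of a held-out hierarchy]\label{thm:cv}
Let $\bar\pi:=\max_{e\in\E_{ad},\,y}P(Y^e=y)$ and $x:=\log(6m|\Lambda|/\delta)$, and assume $\rho\ge\bar\pi x$. With probability at least $1-\delta$,
\[
|\hat\R^e(\lambda)-\R^e(f_\lambda)|\le\eps:=32\sqrt{\frac{\bar\pi x}{\rho}}+\frac4\rho\sqrt{\frac xN}\qquad\text{for all }e\in\E_{ad},\ \lambda\in\Lambda .
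\]
Suppose also that every candidate that does not minimize $\Rood(f_\lambda)$ has risk greater than $\min_\lambda\Rood(f_\lambda)+2\eps$ in some domain of $\E_{ad}$. Then, on the same event, $\hat\lambda$ minimizes $\Rood(f_\lambda)$.
\end{theo}

For the proof, see Appendix~\ref{app:cv}. The size of the model does not enter the bound.

\section{Related work}

\paragraph{Theory of IL}
The closest work is \cite{TF22}, to which the setting and problem \eqref{eq:coarse} are due. Conditions for the success or failure of IL with fine labels are studied in \cite{Arjovsky,Rosenfeld,Kamath,TF24}. In our notation these works concern $\omega$. We take $\omega$ as given and determine what coarsening adds.

\paragraph{Learning from coarse labels}
Guarantees for partial, complementary and coarse labels \cite{Cour,Ishida,Fotakis} use a coarsening that varies between examples, so that any two classes are separated with positive probability. Output codes \cite{Dietterich} and label compression \cite{Hsu} use enough measurements to decode the label. A single hierarchy has neither property, since two classes with the same coarse label are never separated. The recent work \cite{Xu} studies the cost of coarse supervision for estimation in a linear model, which is a different question.

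The nearest precedent for a single random hierarchy is due to Daniely, Sabato and Shalev-Shwartz \cite{Daniely}. They show that binary classifiers of VC dimension much smaller than $K$ cannot fit a random split of $K$ classes. We use the same inability of a small model to adapt to the split, but to obtain a guarantee. Their result indicates that the coarse heads in Theorem~\ref{thm:sample} must be rich, for example sums of the outputs of a $K$-class head.

\paragraph{Probabilistic tools}
Lemma~\ref{lem:rank} adapts the counting argument of Odlyzko \cite{Odlyzko}. For a uniform binary hierarchy, Lemma~\ref{lem:ball} follows up to constants from known small-ball estimates \cite{Latala,RV13}. We need the correct dependence on $p$ both as $p\to0$ and as $p\to1$. For this we combine Fourier transforms with the Brascamp--Lieb inequality, following the method of Ball \cite{Ball} and Rudelson and Vershynin \cite{RV15}. The validation score is a form of Hutchinson's trace estimator \cite{Hutchinson}.

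\section{Examples}

We report no experiments. The following exact examples show the scale and the limits of Theorem~\ref{thm:converse}. In all of them $Y$ is uniform in every domain. The propositions are proved in Appendix~\ref{app:examples}.

\paragraph{Bird recognition}
Take $K=10^4$ classes, all but one of them birds, and let $\F$ be all subsets of $100$ variables. Under the hierarchy ``bird or no bird'', consider a variable that equals $Y$ in one domain and permutes the birds cyclically in another. It has $\Delta_g=0$ and $\Delta_Y\approx1/2$. Under a uniform binary hierarchy, with probability at least $1-2^{-20}$, every subset with $\Delta_g=0$ has $\Delta_Y\le0.012$, whatever the domains are.

\paragraph{Sharpness of the constant}
For a uniform hierarchy, Theorem~\ref{thm:converse}(i) gives $\Delta_Y\le\log_b(|\F|/\delta)/K$. No hierarchy improves the leading constant $1$, as we see by fixing $b$ and taking $k$ of order $\sqrt K$ below.

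\begin{prop}\label{prop:sharp}
Let $k\ge1$ and $K\ge2bk(k+1)$. There are domains and a set $\F$ of at most $2b^{k+1}K\log b+1$ variable selections such that every hierarchy $g$ admits $\Phi\in\F$ with $\Delta_g(\Phi)=0$ and $\Delta_Y(\Phi)=k/K$.
\end{prop}

\paragraph{Real parameters}
The description length $\log|\F|$ cannot be replaced by the number of real parameters.

\begin{prop}\label{prop:real}
Let $\Phi_t(x)=x_2-tx_1$ on $\X=\bR^2$, and let $K\ge3$. There are two domains such that every hierarchy $g$ admits $t\in\bR$ with $\Delta_g(\Phi_t)=0$ and $\Delta_Y(\Phi_t)\ge(K-b)/(2K)$.
\end{prop}

\section{Conclusion}

We have determined, up to absolute constants, the worst-case price of replacing fine labels by a label hierarchy in IL. For a given condition number, it is the description length of the feature model divided by the entropy available to the hierarchy. The problem proposed by Toyota and Fukumizu attains this rate when the hierarchy is randomized, and no learner does better. The matching lower bound is for balanced classes and the squared loss. Its exact constant, and the computational cost of solving \eqref{eq:coarse}, remain open.

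\appendix

\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}

For a feature map $\Phi$, define the random variables
\[
D_y:=P(Y=y\mid\Phi(X),E)-P(Y=y\mid\Phi(X)),\qquad y\in[K].
\]
We regard them as vectors in $L^2$. Let $A$ be their Gram matrix and $\rk\Phi$ its rank. None of these objects depends on $g$. We use three lemmas.

\begin{lemm}\label{lem:gram}
We have $\Delta_Y(\Phi)=\tr A$, $\Delta_g(\Phi)=\sum_z\|\sum_{y:g(y)=z}D_y\|_{L^2}^2$ and $A\preceq\diag(\pi)$. Moreover, $\Delta_Y(\Phi)\le\Pi(\rk\Phi)$.
\end{lemm}

\begin{lemm}\label{lem:rank}
Under \eqref{eq:p}, $P(\Delta_g(\Phi)=0)\le p^{\rk\Phi}$.
\end{lemm}

\begin{lemm}\label{lem:ball}
Let $u_1,\dots,u_b$ and $v_1,\dots,v_n$ be vectors in a real Hilbert space, and let the Gram matrix of the $v_y$ have norm at most $\tau>0$. Let $g(1),\dots,g(n)$ be independent, with $P(g(y)=z)\le p=\me^{-h}<1$. Then $Q:=\sum_z\|u_z+\sum_{y:g(y)=z}v_y\|^2$ satisfies
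\[
\bE\exp\Bigl\{\frac h\tau\Bigl(\frac18\sum_y\|v_y\|^2-\frac{Q}{1-p}\Bigr)\Bigr\}\le1 .
\]
\end{lemm}

We first derive the theorem from the lemmas.

\begin{proof}[Proof of Theorem \ref{thm:converse}]
(i) If $\rk\Phi>d$, Lemma~\ref{lem:rank} gives $P(\Delta_g(\Phi)=0)\le p^d=\delta/|\F|$. Hence, with probability at least $1-\delta$, all $\Phi\in\F$ with $\Delta_g(\Phi)=0$ have rank at most $\lfloor d\rfloor$. Apply Lemma~\ref{lem:gram}.

(ii) Let $T$ be the set of the $\lceil d\rceil$ most frequent classes. Since $\Delta_Y\le1$, we may assume $\Pi(\lceil d\rceil)<1$. Then $\tau:=\max_{y\notin T}\pi_y$ is positive and $\tau d\le\Pi(\lceil d\rceil)$. Condition on $g|_T$, and apply Lemma~\ref{lem:ball} to $(D_y)_{y\notin T}$ with $u_z:=\sum_{y\in T:g(y)=z}D_y$, so that $Q=\Delta_g(\Phi)$. By Markov's inequality, outside an event of probability $\delta/|\F|$,
\[
\sum_{y\notin T}\|D_y\|_{L^2}^2\le\frac{8\Delta_g(\Phi)}{1-p}+8\tau d .
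\]
Add $\sum_{y\in T}\|D_y\|_{L^2}^2\le\Pi(\lceil d\rceil)$ and take a union bound over $\F$.

For $q$ independent hierarchies, the bounds in Lemmas~\ref{lem:rank} and~\ref{lem:ball} multiply. This replaces $h$ by $qh$ and $Q$ by its average over the hierarchies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gram}]
The two identities follow from the definitions. For $a\in\bR^K$,
\[
\sum_ya_yD_y=\bE[a_Y\mid\Phi(X),E]-\bE[a_Y\mid\Phi(X)]
\]
is an orthogonal projection of $a_Y$. Thus $a^\top Aa\le\bE a_Y^2=\sum_y\pi_ya_y^2$. By the min--max principle, the $j$th largest eigenvalue of $A$ is at most the $j$th largest entry of $\pi$. Summing over the $\rk\Phi$ nonzero eigenvalues gives the last claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
Call $y$ a pivot if $D_y\notin\mathrm{span}(D_{y+1},\dots,D_K)$. There are exactly $\rk\Phi$ pivots. Suppose $\Delta_{g}(\Phi)=\Delta_{g'}(\Phi)=0$, and that $g$ and $g'$ agree on $[y-1]$ while $g(y)=z\ne g'(y)$. Subtracting the equations $\sum_{g(y')=z}D_{y'}=0$ and $\sum_{g'(y')=z}D_{y'}=0$ shows that $y$ is not a pivot.

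Let $\Omega_y$ be the event that $g|_{[y]}$ extends to a hierarchy $g'$ with $\Delta_{g'}(\Phi)=0$. These events decrease in $y$. At a pivot, given $g|_{[y-1]}$, at most one value of $g(y)$ leads to $\Omega_y$. Hence $P(\Omega_y)\le p\,P(\Omega_{y-1})$ at every pivot, and $P(\Omega_K)\le p^{\rk\Phi}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ball}]
We may assume that the space is finite dimensional, that $\tau=1$, and that all $v_y$ are nonzero. Then $\sum_yv_yv_y^\top\preceq I$ and $\|v_y\|\le1$. Put $\beta:=h/(1-p)$ and $\nu_y(z):=P(g(y)=z)$.

\emph{Step 1: Fourier transform.} Let $G_1,\dots,G_b$ be independent standard Gaussian vectors. Then
\[
\me^{-\beta Q}=\bE_G\exp\Bigl\{\mathrm i\sqrt{2\beta}\Bigl(\sum_z\langle G_z,u_z\rangle+\sum_y\langle G_{g(y)},v_y\rangle\Bigr)\Bigr\}.
\]
Averaging over $g$ and taking absolute values, we obtain
\[
\bE\,\me^{-\beta Q}\le\bE_G\prod_y|\phi_y|,\qquad
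\phi_y:=\sum_z\nu_y(z)\exp\bigl\{\mathrm i\sqrt{2\beta}\langle G_z,v_y\rangle\bigr\}.
\]

\emph{Step 2: separating the classes.} The geometric Brascamp--Lieb inequality \cite{Ball} states the following. If unit vectors $\theta_y$ and weights $c_y>0$ satisfy $\sum_yc_y\theta_y\theta_y^\top=I$, then
$\int\prod_yf_y(\langle x,\theta_y\rangle)^{c_y}dx\le\prod_y(\int_\bR f_y)^{c_y}$
for integrable $f_y\ge0$. Take $f_y$ to be a bounded function $F_y\ge0$ times the standard normal density. For a standard Gaussian vector $G$ this gives
\begin{equation}\label{eq:BL}
\bE\prod_yF_y(\langle G,\theta_y\rangle)^{c_y}\le\prod_y\bigl(\bE F_y(\langle G,\theta_y\rangle)\bigr)^{c_y}.
\end{equation}
Inequality \eqref{eq:BL} also holds when $\sum_yc_y\theta_y\theta_y^\top\preceq I$: complete the sum to $I$ and use $F=1$ for the added vectors.

Set $\theta_y:=v_y/\|v_y\|$, $k_y:=\lceil1/(2\|v_y\|^2)\rceil$ and $c_y:=1/(2k_y)$. Since $\|v_y\|\le1$, we have $\frac12\|v_y\|^2\le c_y\le\|v_y\|^2$. Applying \eqref{eq:BL} successively to $G_1,\dots,G_b$ yields
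\begin{equation}\label{eq:sep}
\bE\,\me^{-\beta Q}\le\prod_y\bigl(\bE|\phi_y|^{2k_y}\bigr)^{c_y}.
\end{equation}

\emph{Step 3: one class.} Fix $y$ and omit it from the notation. Let $Z_1,Z_1',\dots,Z_k,Z_k'$ be independent with law $\nu$. Put $\xi_i:=\one_{Z_i}-\one_{Z_i'}$ and $V:=\|\sum_i\xi_i\|^2/(2k)$. Expanding $\phi^k\bar\phi^k$ and integrating over the Gaussians gives
\[
\bE|\phi|^{2k}=\bE\exp\bigl\{-2k\beta\|v\|^2V\bigr\}\le\bE\,\me^{-\beta V}.
\]
Let $\mu:=P(Z_1\ne Z_1')\ge1-p$. Then $\bE V=\mu$ and $\Var\|\xi_1\|^2=4\mu(1-\mu)\le4p\mu$. The matrix $\Sigma:=\bE\xi_1\xi_1^\top=2(\diag(\nu)-\nu\nu^\top)$ has norm at most $2p$ and trace $2\mu$. Hence $\bE\langle\xi_1,\xi_2\rangle^2=\tr\Sigma^2\le4p\mu$. The $\xi_i$ are symmetric, so the variables $\|\xi_i\|^2$ and $\langle\xi_i,\xi_j\rangle$, $i<j$, are uncorrelated. It follows that
\[
\Var V\le\frac{4kp\mu+8k(k-1)p\mu}{4k^2}\le2p\mu,\qquad\text{so}\qquad \bE V^2\le\mu(\mu+2p).
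\]
The function $\psi(x):=(1-\me^{-\beta x})/x=\int_0^\beta\me^{-tx}dt$ is convex and decreasing. Jensen's inequality under the density $V/\mu$, together with $\mu+2p\ge1$, gives
\[
1-\bE\,\me^{-\beta V}=\bE[V\psi(V)]\ge\mu\,\psi(\mu+2p)\ge\frac{1-p}{1+p}\,(1-\me^{-\beta}).
\]
Now $\frac{1-p}{1+p}=\tanh\frac h2\le\frac h2$ and $\frac{2p}{1+p}\le\sqrt p$. Also $\beta=\frac h2+\frac h2\coth\frac h2\ge\frac h2+1$, so $\me^{-\beta}\le\sqrt p/2$. Therefore
\[
\bE\,\me^{-\beta V}\le\frac{2p}{1+p}+\frac{1-p}{1+p}\,\me^{-\beta}\le\sqrt p\,\Bigl(1+\frac h4\Bigr)\le\me^{-h/4}.
\]
Substituting into \eqref{eq:sep}, we get $\bE\,\me^{-\beta Q}\le\exp(-\frac h4\sum_yc_y)\le\exp(-\frac h8\sum_y\|v_y\|^2)$.
\end{proof}

\section{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

Both lower bounds use the same construction. Take $J\ge1$ disjoint \emph{blocks} of $n$ classes, and name the classes of block $j$ by $(j,1,a)$, $a\in[n]$. Let $\cC$ be a set of permutations of $[n]$, any two of which differ in at least $n/2$ positions. We say that $g$ \emph{blinds} block $j$ if the word
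\[
o_j(\tau):=\bigl(g(j,1,\tau(c))\bigr)_{c\in[n]}
\]
takes at most $|\cC|/2$ values as $\tau$ runs over $\cC$.

\begin{lemm}\label{lem:blocks}
Assume that $\kappa\ge8$, that $J\log|\cC|\le L$, and that each block is blinded with probability at least $1/2$. Then every learner has expected excess risk at least $\min\{\kappa Jn/(256K),\,1/32\}$ on some problem in $\mathfrak P(K,L,\kappa)$.
\end{lemm}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
\emph{Upper bound.} The two stated hierarchies belong to $\mathcal G$ and satisfy $Kh\ge H$. Let $R$ be the largest rank of a map $\Phi\in\F$ with $\Delta_g(\Phi)=0$. Lemma~\ref{lem:rank} gives $P(R>x)\le\min\{1,\me^{L-hx}\}$, so $\bE R\le(L+1)/h\le2L/h$. A solution of \eqref{eq:coarse} has risk at most $\R_{inv}$ on $e^*$, and has $\Delta_Y\le R/K$ by Lemma~\ref{lem:gram}. By regularity its expected excess risk is at most $\kappa\,\bE R/K\le2\kappa L/H$. It is also at most $2$.

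\emph{Lower bound.} Fix a law of $g$ in $\mathcal G$. It suffices to satisfy the assumptions of Lemma~\ref{lem:blocks} with
\begin{equation}\label{eq:size}
\frac{Jn}{K}\ge\frac18\min\Bigl\{1,\frac LH\Bigr\}.
\end{equation}

In case (A), take $n:=8b^2$. At most $\binom n{n/2}(n/2)!=n!/(n/2)!$ permutations differ from a given one in at most $n/2$ positions. Greedy selection therefore finds a set with the required distances and with at least
\[
(n/2)!\ge\Bigl(\frac n{2\me}\Bigr)^{n/2}=b^n(4/\me)^{n/2}\ge2b^n
\]
elements. Keep exactly $2b^n$ of them. There are only $b^n$ words, so every hierarchy blinds every block. Put $J:=\lfloor\min\{K/n,\ L/(2n\log b)\}\rfloor$, which is at least $1$ by assumption. Then $J\log|\cC|\le L$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, \eqref{eq:size} holds.

In case (B), at least $K/2$ classes satisfy $P(g(y)\ne g_0(y))\le2r/K$. Among them we can form at least $(K/2-b)/2\ge K/5$ disjoint pairs on each of which $g_0$ is constant; here we used $b\le K/16$. Put
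\[
\ell:=\lfloor K/(8r)\rfloor,\qquad n:=2\ell,\qquad J:=\min\bigl\{\lfloor L/\log2\rfloor,\ \lfloor K/(5\ell)\rfloor\bigr\}.
\]
Let each block consist of $\ell$ pairs. Let $\cC$ consist of the identity and the permutation that swaps all the pairs. A block is blinded if $g=g_0$ on it, which has probability at least $1-2\ell\cdot2r/K\ge1/2$. Finally, $\ell\ge K/(16r)$, $\lfloor L/\log2\rfloor\ge L$ and $\lfloor K/(5\ell)\rfloor\ge K/(10\ell)$. Hence $Jn/K\ge\min\{L/(8r),1/5\}$, which gives \eqref{eq:size}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:blocks}]
\emph{The model.} Let $k:=\min\{\lfloor\kappa/8\rfloor,\lfloor K/(Jn)\rfloor\}\ge1$. Using further classes, extend each block $j$ to a \emph{group} of classes $(j,t,a)$ with $t\in[k]$ and $a\in[n]$. The groups are disjoint. The remaining classes are called plain.

The input has a coordinate $X_0$ and coordinates $X_{j,\tau}$ for $j\in[J]$ and $\tau\in\cC$. We set $X_0=(j,t)$ if $Y=(j,t,a)$ and $X_0=Y$ if $Y$ is plain, encoding these values by distinct real numbers. The set $\F$ consists of the variable selections
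\[
\Phi_{\boldsymbol\tau}(X):=(X_0,X_{1,\tau_1},\dots,X_{J,\tau_J}),\qquad\boldsymbol\tau\in\cC^J,
\]
so $\log|\F|\le L$. There is a single head $w$. On input $(x_0,a_1,\dots,a_J)$ it returns $\one_{(j,t,a_j)}$ if $x_0=(j,t)$ and $a_j\in[n]$, returns $\one_{x_0}$ if $x_0$ is plain, and returns a fixed vector otherwise.

\emph{The domains.} Fix $\boldsymbol\sigma\in\cC^J$. We define three domains. In each, $Y$ is uniform and $X_{j,\tau}=0$ unless $Y$ is in group $j$. For $Y=(j,t,a)$, call the input \emph{straight} if $X_{j,\tau}=a$ for all $\tau$, and \emph{twisted} if $X_{j,\tau}=\tau(\sigma_j^{-1}(a))$ for all $\tau$.
\begin{itemize}
\item In $e^*$ all inputs are straight.
\item In $e_1$ they are twisted for $t=1$ and straight for $t>1$.
\item In $e_2$ they are all twisted.
\end{itemize}
In every case $X_{j,\sigma_j}=a$, so $(\Phi_{\boldsymbol\sigma}(X),Y)$ has the same law in the three domains. Let $\E$ consist of all distributions with this law of $(\Phi_{\boldsymbol\sigma}(X),Y)$, and let $\E_{ad}:=\{e^*,e_1\}$. Then $\Delta_Y(\Phi_{\boldsymbol\sigma})=0$ and $\R^*=\Rood(w\circ\Phi_{\boldsymbol\sigma})=0$.

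\emph{Regularity.} Suppose $\tau_j\ne\sigma_j$ for exactly $s$ indices $j$. In every domain, $w\circ\Phi_{\boldsymbol\tau}$ is correct outside these $s$ groups. Hence $\Rood(w\circ\Phi_{\boldsymbol\tau})\le2skn/K$.

On $\E_{ad}$, the feature $\Phi_{\boldsymbol\tau}(X)$ is in one-to-one correspondence with the predicted class, which is uniform in both domains. If the predicted class is $(j,1,a)$, then $Y=(j,1,a)$ in $e^*$ and $Y=(j,1,\sigma_j\tau_j^{-1}(a))$ in $e_1$. These labels differ for at least $sn/2$ pairs $(j,a)$, and each such pair contributes $1/(2K)$ to $\Delta_Y$. Thus $\Delta_Y(\Phi_{\boldsymbol\tau})\ge sn/(4K)$, and
\[
\Rood(w\circ\Phi_{\boldsymbol\tau})\le8k\,\Delta_Y(\Phi_{\boldsymbol\tau})\le\kappa\,\Delta_Y(\Phi_{\boldsymbol\tau}).
\]
The problem therefore belongs to $\mathfrak P(K,L,\kappa)$.

\emph{The risk of a learner.} Draw $\boldsymbol\sigma$ uniformly and independently of $g$. Let $x(j,t,c)$ be the input with $X_0=(j,t)$, $X_{j,\tau}=\tau(c)$ for all $\tau$, and all other coordinates zero. This point does not depend on $\boldsymbol\sigma$. Where inputs are twisted, it has probability $1/K$ and label $(j,t,\sigma_j(c))$. Consequently the learner's data depend on $\boldsymbol\sigma$ only through the words $o_j(\sigma_j)$, and
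\[
\Rood(f)\ge\R^{e_2}(f)\ge\frac1K\sum_jS_j(f,\sigma_j),\qquad
S_j(f,\tau):=\sum_{t,c}\bigl\|f(x(j,t,c))-\one_{(j,t,\tau(c))}\bigr\|^2 .
\]
For $y\ne y'$ and any $v$, we have $\|v-\one_y\|^2+\|v-\one_{y'}\|^2\ge1$. So $S_j(f,\tau)+S_j(f,\tau')\ge kn/2$ for distinct $\tau,\tau'\in\cC$. Each $f$ thus has $S_j(f,\tau)<kn/4$ for at most one $\tau$.

Condition on $g$, the learner's randomness and $(\sigma_{j'})_{j'\ne j}$. If block $j$ is blinded, $\hat f$ takes at most $|\cC|/2$ values as $\sigma_j$ varies. Then $S_j(\hat f,\sigma_j)\ge kn/4$ with probability at least $1/2$. It follows that $\bE\,\Rood(\hat f)\ge Jkn/(16K)$. Some fixed $\boldsymbol\sigma$ attains at least this average, and $k\ge\min\{\kappa/16,K/(2Jn)\}$ gives the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:sample}}\label{app:sample}

Condition on $g$. For $\Phi\in\F$ put $u^*:=P(Z\mid\Phi(X),E)$. For $u\in\cU$, evaluated at $(\Phi(X),E)$, put
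\[
\xi:=\|\one_Z-u\|^2-\|\one_Z-u^*\|^2=\langle u^*-u,\,2\cdot\one_Z-u-u^*\rangle .
\]
Then $|\xi|\le2$, $v(u):=\bE\xi=\bE\|u-u^*\|^2$ and $\bE\xi^2\le8v(u)$. Let $\hat v(u)$ be the empirical mean of $\xi$, and let $t:=\log(2|\F||\cU|/\delta)/N$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$,
\[
|\hat v(u)-v(u)|\le\sqrt{16\,v(u)\,t}+\tfrac83t\le\tfrac12v(u)+11t\qquad\text{for all }\Phi,u .
\]
For $u\in\cU_0$, orthogonality gives $v(u)=\Delta_g(\Phi)+\bE\|u-P(Z\mid\Phi(X))\|^2$. Hence $\min_{\cU_0}v\in[\Delta_g,\Delta_g+\alpha]$, while $\min_\cU v\in[0,\alpha]$. Since $\hat\Delta_g=\min_{\cU_0}\hat v-\min_\cU\hat v$, we obtain
\[
\tfrac12\Delta_g(\Phi)-\gamma\le\hat\Delta_g(\Phi)\le\tfrac32\Delta_g(\Phi)+\gamma .
\]
Every solution of \eqref{eq:fine} is therefore feasible, and $\Delta_g(\hat\Phi)\le4\gamma$.

By Hoeffding's inequality, with probability at least $1-\delta$, all empirical fine risks are within $\eps_0:=\sqrt{2\log(2|\F||\W|/\delta)/n^*}$ of their means. Then $\R^{e^*}(\hat f)\le\R_{inv}+2\eps_0$. On the event of Theorem~\ref{thm:converse}(ii), we also have $\Delta_Y(\hat\Phi)\le32\gamma/(1-p)+9\Pi(\lceil d\rceil)$. The definition of $\omega$ finishes the proof. \qed

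\section{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}

We use the Hanson--Wright inequality \cite[Theorem~1.1]{RV13}. For a vector $\epsilon$ of independent uniform signs and $x>0$, it gives $|\epsilon^\top A\epsilon-\tr A|\le C(\|A\|_{\rm HS}\sqrt x+\|A\|x)$ with probability at least $1-2\me^{-x}$. If $A\succeq0$, then $\|A\|_{\rm HS}^2\le\|A\|\tr A$, and so
\begin{equation}\label{eq:HW}
|\epsilon^\top A\epsilon-\tr A|\le\tfrac12\tr A+C\|A\|x .
\end{equation}

Fix $\Phi$ and identify $\E_{ad}$ with $[m]$. The pooled law of $(X,Y)$ does not depend on the permutations in (a). All densities and integrals below are with respect to the pooled law of $\Phi(X)$, and $0/0:=0$. Let $\nu^e_y$ be the density of $P(\Phi(X^e)\in\cdot\,,Y^e=y)$, and let $\nu^e:=\sum_y\nu^e_y$. Let $\eta^e\in\cP_\Y$ and $\zeta^e\in\cP_\Z$ be the conditional distributions of the fine and coarse labels given the feature in domain $e$. Let $\zeta:=P(g(Y)\mid\Phi(X))$. By (b), $a^2\le\|\one_z-\zeta\|^2\le2$ for all $z$.

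For a pair $e<e'$, put $D_y:=\nu_y^e-\nu_y^{e'}$ and $S:=\nu^e+\nu^{e'}$, and define
\[
T:=\int\frac{\sum_yD_y^2}{S},\qquad
M:=\int\frac{(\sum_yD_y)^2}{S},\qquad
G:=\int\frac{\|\sum_y(\one_{g(y)}-\zeta)D_y\|^2}{S}.
\]
A bar denotes $m^{-2}$ times the sum over all pairs.

\emph{Step 1: deterministic bounds.} The pooled conditional distribution of $Y$ minimizes $v\mapsto\sum_e\nu^e\|\eta^e-v\|^2$ pointwise. Replacing it by $\eta^{e'}$ and averaging over $e'$ gives
$\Delta_Y\le m^{-2}\sum_{e<e'}\int S\|\eta^e-\eta^{e'}\|^2$. With $D=(D_y)_y$, we have the identity
\[
S(\eta^e-\eta^{e'})=2D-\Bigl(\sum_yD_y\Bigr)(\eta^e+\eta^{e'}).
\]
It follows that $\Delta_Y\le8(\bar T+\bar M)$. Moreover, $\sum_y(\one_{g(y)}-\zeta)D_y=\nu^e(\zeta^e-\zeta)-\nu^{e'}(\zeta^{e'}-\zeta)$. By the Cauchy--Schwarz inequality, $G\le\int\nu^e\|\zeta^e-\zeta\|^2+\int\nu^{e'}\|\zeta^{e'}-\zeta\|^2$. Hence $\bar G\le\Delta_g$.

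\emph{Step 2: random signs.} Partition the pairs into $m$ matchings according to $e+e'$ modulo $m$, and fix one matching. Independently for each of its pairs and each class, swap the two class-conditional distributions with probability $1/2$. This preserves the law of the assignment. It leaves $S$, $\zeta$ and $T$ unchanged, and multiplies each $D_y$ by an independent sign.

Given the assignment before the swaps, the sums $\sum M$ and $\sum G$ over the matching are positive semidefinite quadratic forms in these signs. Their matrices are block diagonal, with one block for each pair. The first has trace $\sum T$, and the second has trace at least $a^2\sum T$. Since $|D_y|\le\nu^e_y+\nu^{e'}_y$, the Cauchy--Schwarz inequality gives, for $v\in\bR^K$,
\[
\int\frac{(\sum_y|v_yD_y|)^2}{S}\le\int\sum_yv_y^2(\nu^e_y+\nu^{e'}_y)=2\sum_y\pi_yv_y^2 .
\]
Both matrices therefore have norm at most $4\max_y\pi_y$.

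Apply \eqref{eq:HW} with $x:=\log(4m|\F|/\delta)$ to both forms, all matchings and all $\Phi\in\F$. Summing over the matchings shows that, with probability at least $1-\delta$,
\[
\bar M\le\tfrac32\bar T+\eps_0,\qquad a^2\bar T\le2\bar G+\eps_0,\qquad\text{where }\eps_0:=\frac{Cx}{m}\max_y\pi_y .
\]
By Step 1, $\Delta_Y\le20\bar T+8\eps_0\le a^{-2}(40\Delta_g+28\eps_0)$. \qed

\section{Proof of Theorem \ref{thm:cv}}\label{app:cv}

Fix $e$ and $\lambda$, and put $f:=f_\lambda(X^e)$ and $B:=\bE[\one_{Y^e}f^\top]$. The entries of $B$ are nonnegative, and row $y$ sums to $\pi^e_y:=P(Y^e=y)$. We have
\[
\R^e(f_\lambda)=1+\bE\|f\|^2-2\tr B,\qquad
\bE[\hat\R^e(\lambda)\mid s]=1+\bE\|f\|^2-\tfrac2\rho\,s^\top Bs .
\]
The summands of $\hat\R^e(\lambda)$ lie in an interval of length $5/\rho$. By Hoeffding's inequality, $\hat\R^e(\lambda)$ is within $(4/\rho)\sqrt{x/N}$ of its conditional mean with probability at least $1-2\me^{-x}$.

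Let $B_0$ be the off-diagonal part of $B$. Then $s^\top Bs-\rho\tr B=V_1+V_2$, where $V_1:=\sum_y(s_y^2-\rho)B_{yy}$ and $V_2:=s^\top B_0s$. The decoupling inequality \cite[Theorem~6.1.1]{Vershynin} states that $\bE F(s^\top B_0s)\le\bE F(4s^\top B_0s')$ for convex $F$, when $B_0$ has zero diagonal, $s$ has independent centered coordinates, and $s'$ is an independent copy of $s$. Both $B_{yy}$ and $|(B_0s')_y|$ are at most $\pi_y^e$, and $\sum_y(\pi^e_y)^2\le\bar\pi$. Using $\me^u\le1+u+u^2$ for $|u|\le1$, we obtain
\[
\bE\,\me^{tV_i}\le\exp(16\rho\bar\pi t^2)\qquad\text{for }|t|\le1/(4\bar\pi),\quad i=1,2 .
\]
The choice $t=\pm\frac14\sqrt{x/(\rho\bar\pi)}$ is allowed because $\rho\ge\bar\pi x$. It gives $|V_i|\le8\sqrt{\rho\bar\pi x}$ with probability at least $1-2\me^{-x}$ for each $i$. A union bound over the three events and all $(e,\lambda)$ proves the first claim.

On this event, $\max_{e\in\E_{ad}}\R^e(f_{\hat\lambda})\le\min_\lambda\Rood(f_\lambda)+2\eps$, which proves the second claim. \qed

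\section{Proofs of Propositions \ref{prop:sharp} and \ref{prop:real}}\label{app:examples}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Every hierarchy has a coarse class of size at least $K/b$. It is therefore constant on a uniformly random $(k+1)$-subset of $[K]$ with probability at least $(1/b-k/K)^{k+1}\ge\frac12b^{-(k+1)}$. Draw $\lfloor2b^{k+1}K\log b\rfloor+1$ such subsets independently. A given hierarchy is constant on none of them with probability less than $b^{-K}$. Hence there is a family of subsets such that every hierarchy is constant on one of its members.

Take the domains $e=0,\dots,k$, and one variable $X_S$ for each member $S$ of the family. Let $X_S=Y$ if $Y\notin S$. Otherwise, let $X_S$ be the $e$th successor of $Y$ in a cyclic order on $S$. Let $\F$ consist of the selections of a single variable. The pair $(X_S,E)$ determines $Y$. Given only a value $X_S\in S$, the label $Y$ is uniform on $S$. Thus $\Delta_Y=\frac{k+1}K(1-\frac1{k+1})=k/K$, while $\Delta_g=0$ if $g$ is constant on $S$.
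\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:real}]
We use additive secret sharing. Identify $\Y$ with $\mathbb Z/K\mathbb Z$. For each permutation $\sigma$ of $\Y$, let $S_\sigma=Y$ in the first domain and $S_\sigma=\sigma(Y)$ in the second. Split $S_\sigma$ into shares $(\xi_{\sigma,\tau})_{\tau\ne\sigma}$, indexed by the other permutations. The shares are uniform subject to having sum $S_\sigma$, and are drawn independently for different $\sigma$. Let the integer $N_\tau$ encode $(\xi_{\sigma,\tau})_{\sigma\ne\tau}$.

Choose real numbers $t_\tau$ that are linearly independent over $\mathbb Q$, and set $X:=\sum_\tau N_\tau\,(1,t_\tau)$. Then $\Phi_{t_\sigma}(X)=\sum_{\tau\ne\sigma}N_\tau(t_\tau-t_\sigma)$ is in one-to-one correspondence with $(N_\tau)_{\tau\ne\sigma}$. This tuple contains all shares of $S_\sigma$ and misses one share of every other secret. It is therefore equivalent to $S_\sigma$ together with noise independent of $(E,Y)$.

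Given $g$, let $\sigma$ permute each set $g^{-1}(z)$ cyclically. Then $g(Y)=g(S_\sigma)$ in both domains, so $\Delta_g(\Phi_{t_\sigma})=0$. At least $K-b$ classes are moved by $\sigma$, and each contributes $1/(2K)$ to $\Delta_Y(\Phi_{t_\sigma})$.
\end{proof}

\end{document}
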